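# A Short Proof of a Corrected Oracle Property for Integrative Quantile Regression with Homogeneity and Sparsity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convexity; Homogeneity; Integrative analysis; Oracle property; Quantile regression; Sparsity

**Abstract.** Integrative quantile regression fits several datasets jointly, using one concave penalty to fuse coefficients and another to set them to zero. The main theorem of Zeng, Wan, Zhong and Liu (2025) asserts that the oracle estimator is a local minimizer of this objective with probability tending to one. We show that the theorem is false as printed, already for two datasets, three covariates and normal errors. We then prove its conclusion for bounded covariates, with corrected lower bounds on the tuning parameters and otherwise under the original conditions. The proof rests on convexity and on Hoeffding's inequality at fixed points. It needs no subgradients, difference convex programming or empirical process theory. For a bounded number of datasets, the fusion and sparsity parameters are required to dominate $\sqrt{q/n}$ and $\sqrt{(q+\log p)/n}$, respectively, where $n$, $p$ and $q$ count observations, covariates and nonzero subgroup effects. Examples with two datasets show that each term in these rates is needed under the stated conditions.

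## 1. Introduction

Datasets gathered from related sources often agree on some covariate effects and differ on others, while most covariates have no effect at all. Concave penalties can recover such patterns. Ma and Huang (2017) used pairwise fusion to find subgroups, and Zhang et al. (2019) carried the idea over to median regression. Yang et al. (2019) combined fusion with variable selection under squared loss. Zeng et al. (2025) studied the quantile version, in the model

$$y_{ik}=\boldsymbol x_{ik}^{\intercal}\boldsymbol\beta_{0k}+\varepsilon_{ik},\qquad P(\varepsilon_{ik}<0\mid \boldsymbol x_{ik})=\tau\in(0,1), \tag{1.1}$$

where $\boldsymbol x_{ik}\in\mathbb R^p$, $i=1,\dots,n_k$ and $k=1,\dots,K$. Their Theorem 1 states that the oracle estimator, which is fitted with knowledge of the true subgroups and zeros, is a local minimizer of the penalized loss with probability tending to one.

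The usual route to such a result bounds a subgradient of the loss at the oracle estimator. For a single dataset, Wang et al. (2012) and Fan et al. (2014) do this by counting the interpolated observations and controlling a discontinuous score uniformly over a ball. Jacobson et al. (2026) also work through this subgradient, over a range of quantile levels. The last two papers show in addition that an algorithm reaches the oracle estimator. Zeng et al. (2025) combine a criterion from difference convex programming, a system of Lagrange multipliers and a convergence rate quoted from the literature.

However, their theorem is false as printed, so no proof of that exact statement is possible. In this paper we correct the statement and give it a short, self-contained proof. First, we replace the lower bound on the tuning parameters and require all covariates to be bounded, as the original proof already does. Second, we avoid the subgradient altogether. One application of Jensen's inequality reduces the problem to the minimum of the oracle loss and the values of the loss at $2Kp$ nonrandom points. Both are controlled by Hoeffding's inequality. Third, we show by examples that the changes to the hypotheses are needed, and that the new tuning rates are sharp in the worst case when $K=2$.

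Section 2 describes the estimators. Section 3 states the theorem and the counterexamples, and Section 4 concludes. Appendix A contains the whole proof of the theorem, and Appendix B verifies the examples.

**Notations.** Put $n=\sum_kn_k$ and $n_{\max}=\max_kn_k$. When convenient, the observations carry a single index $i\le n$, and (1.1) is written as $\boldsymbol y=\widetilde{\mathbf X}\boldsymbol\beta_0+\boldsymbol\varepsilon$ with a block-diagonal $n\times Kp$ matrix $\widetilde{\mathbf X}$. Its column $\boldsymbol z_{kj}$ equals covariate $j$ on dataset $k$ and is zero elsewhere. The Euclidean norm is $\|\cdot\|$. Limits are taken as $n\to\infty$, and both $K$ and $p$ may depend on $n$.

## 2. Methodologies

### 2.1. The doubly penalized objective

With $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$, the objective of Zeng et al. (2025) is

$$Q_n(\boldsymbol\beta)=\frac1n\sum_{k=1}^K\sum_{i=1}^{n_k}\rho_\tau(y_{ik}-\boldsymbol x_{ik}^\intercal\boldsymbol\beta_k)+\operatorname{Pen}(\boldsymbol\beta), \tag{2.2}$$

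where

$$\operatorname{Pen}(\boldsymbol\beta)=\sum_{j=1}^p\sum_{k<k'}p_\lambda(|\beta_{kj}-\beta_{k'j}|)+\sum_{j=1}^p\sum_{k=1}^Kp_\gamma(|\beta_{kj}|).$$

Here $p_\lambda$ is the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010), with a fixed concavity parameter $a$. Both are nonnegative and vanish at zero. Beyond this, the proof of the theorem uses only that

$$p_\lambda(t)\ge\lambda t/2\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{2.3}$$

### 2.2. The oracle estimator

For each $j$, the level sets of $k\mapsto\beta_{0,kj}$ partition $\{1,\dots,K\}$ into subgroups. We call a subgroup *active* if its common coefficient is nonzero. Let $q\ge1$ be the total number of active subgroups. Let $|\mathcal G_{\min}|$ and $|\mathcal G_{\max}|$ be the smallest and largest cardinalities among all subgroups.

Let $\mathcal V\subset\mathbb R^{Kp}$ be the $q$-dimensional space of vectors that are constant on each active subgroup and zero on the other subgroups. For $\boldsymbol\beta\in\mathcal V$ with active values $\boldsymbol\phi\in\mathbb R^q$, write $\widetilde{\mathbf X}\boldsymbol\beta=\mathbb X^{(1)}\boldsymbol\phi$. Thus the column of $\mathbb X^{(1)}$ for an active subgroup $G$ of covariate $j$ is $\sum_{k\in G}\boldsymbol z_{kj}$. An *oracle estimator* $\widetilde{\boldsymbol\beta}$ is any minimizer over $\mathcal V$ of the unpenalized loss in (2.2). It need not be unique.

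## 3. Theoretical results

### 3.1. Oracle properties

We condition on the design, given which the errors are independent with $\tau$th quantile zero. The constants below depend neither on $n$ nor on the design.

**C1.** All covariates are bounded in absolute value by $M_1$, and the smallest eigenvalue of $n^{-1}\mathbb X^{(1)\intercal}\mathbb X^{(1)}$ is at least $C_1>0$.

**C2.** For some $h>0$, every error has a density that lies between two constants $0<\underline f\le\overline f$ on $[-h,h]$.

**C3.** $q=O(n^{c_1})$, where $0\le c_1<1/2$.

**C4.** The smallest nonzero value $b_n$ among the numbers $|\beta_{0,kj}|$ and $|\beta_{0,kj}-\beta_{0,k'j}|$ satisfies $b_n\ge M_3n^{-(1-c_2)/2}$, where $M_3>0$ and $2c_1<c_2\le1$.

These are the conditions of Zeng et al. (2025), without their upper eigenvalue bound and continuity of the densities, and with one addition. Their C1 bounds the entries of the inactive columns only, although their proof uses the bound for all entries. Remark 2 shows that this addition cannot simply be dropped. Our estimates are uniform over designs satisfying C1, so a random design need only satisfy it with probability tending to one.

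Let $\mathcal B_n(\lambda,\gamma)$ be the set of local minimizers of $Q_n$. The printed theorem claims that $P\{\widetilde{\boldsymbol\beta}\in\mathcal B_n(\lambda,\gamma)\}\to1$ whenever

$$\max(\lambda,\gamma)=o(n^{-(1-c_2)/2}) \tag{3.4}$$

and

$$n\lambda|\mathcal G_{\min}|/|\mathcal G_{\max}|\to\infty. \tag{3.5}$$

We keep (3.4) and replace (3.5). Define

$$\kappa_n(d)=n^{-1}\min\{n_{\max},\sqrt{n_{\max}d}\},$$

which never exceeds $\sqrt{d/n}$.

**Theorem 1.** *Assume C1–C4 and (3.4), and suppose that*

$$\frac{\lambda|\mathcal G_{\min}|}{\kappa_n(q+\log K)}\to\infty,\qquad\frac{\gamma}{\kappa_n(q+\log(Kp))}\to\infty. \tag{3.6}$$

*Then, for SCAD or MCP, with probability tending to one every oracle estimator belongs to $\mathcal B_n(\lambda,\gamma)$.*

If $n_{\max}=O(|\mathcal G_{\max}|)$, then (3.5) implies the first half of (3.6), and the only new tuning requirement is the lower bound on $\gamma$. If $K$ is bounded, then under (3.4) condition (3.6) reads

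$$\lambda\gg\sqrt{q/n},\qquad\gamma\gg\sqrt{(q+\log p)/n}. \tag{3.7}$$

For any $K$, conditions (3.4) and (3.6) are compatible whenever $\log(Kp)=o(n^{c_2})$. This covers the polynomial growth of $p$ considered by Zeng et al. (2025). For $K=1$ and bounded covariates, taking $\lambda=\gamma$ gives the oracle property of Wang et al. (2012), with their requirement $\gamma\gg q/\sqrt n$ relaxed to $\gamma\gg\sqrt{q/n}$.

### 3.2. Necessity of the corrections

In the following examples $\tau=1/2$, and C1–C4 hold with $c_2=1$. Condition (3.4) then says that $\lambda,\gamma\to0$. Write $\pi_n=P\{\widetilde{\boldsymbol\beta}\in\mathcal B_n(\lambda,\gamma)\}$, for any choice of oracle estimator.

**Example 1.** Each of $K\ge2$ datasets consists of three blocks of sizes $m$, $2m$ and $m$, with $m$ even. The three covariates are the block indicators, $\boldsymbol\beta_{0k}=(1,1,0)^\intercal$ for all $k$, and the errors are standard normal. Here $q=2$, $b_n=1$ and $n^{-1}\mathbb X^{(1)\intercal}\mathbb X^{(1)}=\operatorname{diag}(1/4,1/2)$, so the regularity conditions also hold in their printed form. Every subgroup has size $K$, and (3.5) says that $n\lambda\to\infty$.

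**Proposition 1.** *In Example 1 the following hold.*

1. *If $K\sqrt n\,\gamma\to0$, then $\pi_n\to0$, whatever the choice of $\lambda$.*
2. *Let $K=2$ and $\lambda,\gamma\to0$. Then $\pi_n\to1$ if and only if $\sqrt n\min(\lambda,\gamma)\to\infty$. If $\sqrt n\min(\lambda,\gamma)\to0$, then $\pi_n\to0$.*

For $K=2$, both $(\lambda,\gamma)=(n^{-1/4},n^{-3/4})$ and $(\lambda,\gamma)=(n^{-3/4},n^{-1/4})$ satisfy (3.4) and (3.5), and both give $\pi_n\to0$. The printed theorem therefore fails on account of each tuning parameter separately. In this model, Theorem 1 covers every tuning sequence allowed by (3.4) for which the conclusion is true.

The next two examples account for the terms $\log p$ and $q$ in (3.7).

**Example 2.** Take Example 1 with $K=2$, and divide the $2m$ observations in the third blocks into $J\to\infty$ cells of equal size. Replace the third covariate by the $2^J$ covariates that equal a constant $\pm1$ on each cell and vanish elsewhere. Their true coefficients are zero. Thus $q=2$ and $p=2+2^J$.

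**Example 3.** Let $K=2$, and let $q\to\infty$ through powers of two, subject to C3. Each dataset has $q$ blocks of size $m$. In block $l$, the first $q$ covariates form row $l$ of a Hadamard matrix whose first column consists of ones. Their true coefficients all equal one. A last covariate, with coefficient zero, is the indicator of dataset 1.

The errors in dataset 1 have a continuous density $f_n$ with median zero. It equals $1/4$ on $[-1/2,0]$ and $1/2$ on $[1/n,1/2]$, and is linear in between. The errors in dataset 2 have density $f_n(-\,\cdot)$.

**Proposition 2.** *Let $\lambda,\gamma\to0$. In Example 2, $\pi_n\to0$ if $\gamma=o(\sqrt{(\log p)/n})$. In Example 3, $\pi_n\to0$ if $\min(\lambda,\gamma)=o(\sqrt{q/n})$.*

The densities in Example 3 steepen near zero as $n$ grows, which C2 allows in both its present and its printed form. We do not claim that the term $q$ is necessary for uniformly smooth densities.

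## 4. Conclusion

For bounded covariates, the oracle property of doubly penalized quantile regression holds under the remaining original conditions once (3.5) is replaced by (3.6). Its proof requires only convexity and a tail bound for the loss at a fixed point. As in the original theorem, the conclusion concerns local minimality, so it does not identify the solution returned by an algorithm. We have not examined the original results on the ADMM algorithm and the information criterion, and we do not claim that (3.6) is optimal when $K$ diverges.

## Appendix A. Proof of Theorem 1

We regard the loss as a convex function of the fitted values. For $\boldsymbol u\in\mathbb R^n$, put

$$\ell(\boldsymbol u)=\sum_{i=1}^n\{\rho_\tau(\varepsilon_i-u_i)-\rho_\tau(\varepsilon_i)\}=\sum_{i=1}^n\int_0^{u_i}(\mathbf 1\{\varepsilon_i<s\}-\tau)\,ds.$$

Up to a term free of $\boldsymbol\beta$, the loss in (2.2) is $n^{-1}\ell(\widetilde{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta_0))$. Let $\mathcal U=\widetilde{\mathbf X}\mathcal V$, which has dimension $q$, and let $\ell_*=\min_{\mathcal U}\ell\le0$. Every oracle estimator satisfies $\ell(\widetilde{\mathbf X}(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0))=\ell_*$.

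The mean of the $i$th integrand has the sign of $s$. By C2, its absolute value lies between $\underline f|s|$ and $\overline f|s|$ for $|s|\le h$, and it is at most $1\le|s|/h$ otherwise. With $c=\underline f/2$ and $C=\max(\overline f,1/h)/2$, we obtain

$$E\ell(\boldsymbol u)\le C\|\boldsymbol u\|^2\ \text{ for all }\boldsymbol u,\qquad E\ell(\boldsymbol u)\ge c\|\boldsymbol u\|^2\ \text{ if }\|\boldsymbol u\|_\infty\le h. \tag{A.1}$$

By Hoeffding (1963, Theorem 2), a sum of independent variables confined to intervals of lengths $L_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum L_i^2)$. Here $L_i=|u_i|$, so for each fixed $\boldsymbol u\neq\mathbf 0$,

$$P\{|\ell(\boldsymbol u)-E\ell(\boldsymbol u)|>x\}\le2\exp(-2x^2/\|\boldsymbol u\|^2). \tag{A.2}$$

Lemma 1 bounds the gain from leaving $\mathcal U$ in terms of

$$\Delta(\boldsymbol z)=\inf_{t>0}\frac{\max\{\ell(t\boldsymbol z),\ell(-t\boldsymbol z)\}-\ell_*}{t}.$$

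Lemmas 2 and 3 then estimate $\ell_*$ and $\Delta$.

**Lemma 1.** *For all $\boldsymbol u\in\mathcal U$, vectors $\boldsymbol z_1,\dots,\boldsymbol z_N\in\mathbb R^n$ and real numbers $w_1,\dots,w_N$,*

$$\ell\Big(\boldsymbol u+\sum_jw_j\boldsymbol z_j\Big)\ge\ell_*-\sum_j|w_j|\,\Delta(\boldsymbol z_j).$$

**Proof of Lemma 1.** Fix $t_j>0$. Give weight $1$ to the point $\boldsymbol u+\sum_jw_j\boldsymbol z_j$ and weight $|w_j|/t_j$ to the point $-\operatorname{sgn}(w_j)t_j\boldsymbol z_j$. The weighted mean is a multiple of $\boldsymbol u$, so $\ell-\ell_*$ is nonnegative there. Jensen's inequality gives

$$0\le\ell\Big(\boldsymbol u+\sum_jw_j\boldsymbol z_j\Big)-\ell_*+\sum_j\frac{|w_j|}{t_j}\{\ell(-\operatorname{sgn}(w_j)t_j\boldsymbol z_j)-\ell_*\}.$$

Bound each term by the maximum over the two signs, and take the infimum over each $t_j$. □

**Lemma 2.** *Under C1–C3, $\ell_*=O_p(q)$, and $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_\infty=O_p(\sqrt{q/n})$ uniformly over oracle estimators.*

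**Proof of Lemma 2.** Fix $A>0$, and let $B$ be the ball in $\mathcal U$ with center $\mathbf 0$ and radius $r=A\sqrt q$. If $\boldsymbol u=\mathbb X^{(1)}\boldsymbol\phi\in B$, then C1 gives

$$\|\boldsymbol\phi\|\le A\sqrt{q/(C_1n)},\qquad\|\boldsymbol u\|_\infty\le M_1\sqrt q\,\|\boldsymbol\phi\|. \tag{A.3}$$

By C3, $\|\boldsymbol u\|_\infty\le h$ for large $n$, so both bounds in (A.1) hold on $B$.

Put $\eta=c/40$ and $\theta=\sqrt{\eta/C}<1/2$. Call $\boldsymbol u\in B$ *bad* if $|\ell(\boldsymbol u)-E\ell(\boldsymbol u)|>\eta r^2$. By (A.2), each point is bad with probability at most $2e^{-2\eta^2r^2}$. By Fubini's theorem and Markov's inequality, the bad points occupy less than a fraction $(\theta/3)^q$ of the volume of $B$, except with probability at most

$$2\{(3/\theta)e^{-2\eta^2A^2}\}^q.$$

This tends to zero as $A\to\infty$, uniformly in $q\ge1$. We work outside the exceptional event.

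Take any $\boldsymbol u\in B$. The points $\boldsymbol v\in\theta B$ for which $\boldsymbol v$ or $(\boldsymbol u+\boldsymbol v)/2$ is bad have volume less than $(1+2^q)(\theta/3)^q\operatorname{vol}(B)\le\operatorname{vol}(\theta B)$. Hence there is a $\boldsymbol v\in\theta B$ for which neither is bad. Convexity and (A.1) give

$$\ell(\boldsymbol u)\ge2\ell\Big(\frac{\boldsymbol u+\boldsymbol v}2\Big)-\ell(\boldsymbol v)\ge\frac c2\|\boldsymbol u+\boldsymbol v\|^2-C\theta^2r^2-3\eta r^2=\frac c2\|\boldsymbol u+\boldsymbol v\|^2-\frac c{10}r^2.$$

Thus $\ell\ge-cr^2/10$ on $B$. On the boundary of $B$ we have $\|\boldsymbol u+\boldsymbol v\|\ge r/2$, so $\ell(\boldsymbol u)>0=\ell(\mathbf 0)$. By convexity, all minimizers of $\ell$ over $\mathcal U$ lie in $B$. Therefore $|\ell_*|\le cA^2q/10$, and the first bound in (A.3) gives the rate. □

**Lemma 3.** *Assume C1–C3. If $d\ge q$ and $\mathcal Z$ is a nonrandom set of at most $e^d$ columns of $\widetilde{\mathbf X}$, then $\max_{\boldsymbol z\in\mathcal Z}\Delta(\boldsymbol z)/n=O_p(\kappa_n(d))$.*

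**Proof of Lemma 3.** A column $\boldsymbol z$ has at most $n_{\max}$ nonzero entries, each bounded by $M_1$. Since $\ell(\pm t\boldsymbol z)\le t\|\boldsymbol z\|_1$, letting $t\to\infty$ gives $\Delta(\boldsymbol z)\le M_1n_{\max}$.

Next take $t=M_1^{-1}\sqrt{d/n_{\max}}$, so that $\|t\boldsymbol z\|^2\le d$. By (A.1), (A.2) and a union bound, all the values $\ell(\pm t\boldsymbol z)$ with $\boldsymbol z\in\mathcal Z$ are at most $(C+A)d$, except with probability at most $4e^{(1-2A^2)d}$. Lemma 2 gives $\ell_*=O_p(d)$. Hence $\max_{\mathcal Z}\Delta=O_p(d)/t=O_p(\sqrt{n_{\max}d})$. □

**Proof of Theorem 1.** Let $\mathcal A=\{(k,j):\beta_{0,kj}\ne0\}$. Then $|\mathcal A|\le Kq\le e^{q+\log K}$ and $|\mathcal A^c|\le Kp$. By Lemma 3 and (3.6), with probability tending to one,

$$\frac{\Delta(\boldsymbol z_{kj})}n\le\mu_{kj}:=\begin{cases}\lambda|\mathcal G_{\min}|/4,&(k,j)\in\mathcal A,\\ \gamma/2,&(k,j)\notin\mathcal A,\end{cases}\qquad\text{for all }k,j. \tag{A.4}$$

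By Lemma 2, C3, C4 and (3.4), the quantities $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_\infty$, $\lambda$ and $\gamma$ are all $o_p(b_n)$. So, with probability tending to one, each penalty argument $|\beta_{kj}|$ or $|\beta_{kj}-\beta_{k'j}|$ that is nonzero at $\boldsymbol\beta_0$ exceeds $a\max(\lambda,\gamma)$ at every $\widetilde{\boldsymbol\beta}$. The other arguments vanish at $\widetilde{\boldsymbol\beta}$, because $\widetilde{\boldsymbol\beta}\in\mathcal V$. We work on these two events.

Write $\boldsymbol\beta=\boldsymbol v+\boldsymbol w$, where $\boldsymbol v\in\mathcal V$ equals the mean of $\boldsymbol\beta$ on each active subgroup and is zero elsewhere. Then $w_{kj}=\beta_{kj}$ off $\mathcal A$. For an active subgroup $G$ of covariate $j$, the triangle inequality gives

$$\sum_{k\in G}|w_{kj}|\le\frac2{|G|}\sum_{k,k'\in G,\ k<k'}|\beta_{kj}-\beta_{k'j}|. \tag{A.5}$$

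Let $\boldsymbol\beta$ be close enough to $\widetilde{\boldsymbol\beta}$. By (2.3), the penalty terms with nonzero arguments at $\widetilde{\boldsymbol\beta}$ do not change, and each remaining term is at least $\lambda/2$ or $\gamma/2$ times its argument. With (A.5), this yields

$$\operatorname{Pen}(\boldsymbol\beta)-\operatorname{Pen}(\widetilde{\boldsymbol\beta})\ge\sum_{k,j}\mu_{kj}|w_{kj}|.$$

Applying Lemma 1 with $\boldsymbol u=\widetilde{\mathbf X}(\boldsymbol v-\boldsymbol\beta_0)$, and then (A.4), we conclude that

$$Q_n(\boldsymbol\beta)-Q_n(\widetilde{\boldsymbol\beta})\ge\sum_{k,j}\Big\{\mu_{kj}-\frac{\Delta(\boldsymbol z_{kj})}n\Big\}|w_{kj}|\ge0.\qquad\square$$

**Remark 1.** The ingredients have classical sources. Lemma 1 is a primal form of the bound on Lagrange multipliers obtained from a Slater point (see Nedić and Ozdaglar, 2009). It is close to the proof that finite convex functions are locally Lipschitz (Rockafellar, 1970, Theorem 10.4), a fact that Atanane et al. (2026) use to obtain sparsity in fixed dimension.

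The rate in Lemma 2 is known (He and Shao, 2000), and localization by convexity is standard (Hjort and Pollard, 1993). The choice of a midpoint by comparing volumes is borrowed from the theory of measurable midpoint-convex functions (Sierpiński, 1920). The comparison with subgroup means follows Ma and Huang (2017), and (A.5) also appears in Li and Li (2026). The simplification here comes from placing the comparison points in Lemma 1 around the true parameter, where they are nonrandom.

## Appendix B. Proofs of Propositions 1 and 2

In each example, the oracle estimator fits a sample median in each of $q$ pooled blocks. Put $\sigma_i=1$ on the upper half of such a block and $\sigma_i=-1$ on its lower half. Outside these blocks put $\sigma_i=\operatorname{sgn}(\varepsilon_i)$. Almost surely, at most $q$ residuals vanish, and every other residual has sign $\sigma_i$.

If the fitted values move by $t\boldsymbol z$, with $\|\boldsymbol z\|_\infty\le1$ and $|t|$ small, the loss therefore increases by at most $(-t\boldsymbol\sigma^\intercal\boldsymbol z+2q|t|)/(2n)$. Both penalties also satisfy $p_\lambda(|t|)\le\lambda|t|$. This gives two necessary conditions for $\widetilde{\boldsymbol\beta}\in\mathcal B_n(\lambda,\gamma)$.

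First, suppose that covariate $j$ has coefficient zero in all datasets. Moving its $K$ coefficients together leaves the fusion penalty unchanged, so

$$\Big|\sum_k\boldsymbol\sigma^\intercal\boldsymbol z_{kj}\Big|\le2nK\gamma+2q. \tag{B.1}$$

Second, let $K=2$ and $|\widetilde\beta_{11}|>a\gamma$. By Lemma 2, this inequality holds with probability tending to one when $\gamma\to0$. Moving $\beta_{11}$ alone leaves the sparsity penalty unchanged, so

$$|\boldsymbol\sigma^\intercal\boldsymbol z_{11}|\le2n\lambda+2q. \tag{B.2}$$

**Proof of Proposition 1.** For $j=3$, the sum in (B.1) consists of $n/4$ independent symmetric signs. After division by $\sqrt n$ it converges in law to $N(0,1/4)$. This proves part 1.

For $K=2$ we have $\boldsymbol\sigma^\intercal\boldsymbol z_{11}=2H-m$, where $H$ counts the observations from dataset 1 in the upper half of the first pooled block. The variable $H$ is hypergeometric, with $P(H=s)=\binom ms^2/\binom{2m}m$, so $(2H-m)/\sqrt m$ converges in law to $N(0,1/2)$.

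By (B.1) and (B.2), $\limsup\pi_n<1$ along any subsequence on which $\sqrt n\min(\lambda,\gamma)$ is bounded, and $\pi_n\to0$ if this quantity tends to zero. If it tends to infinity, Theorem 1 gives $\pi_n\to1$. □

**Proof of Proposition 2.** In Example 2, let $T_l$ be the sum of the $n/(4J)$ error signs in cell $l$. Every sign pattern occurs as a covariate, so (B.1) requires $\sum_l|T_l|\le4n\gamma+4$. Hölder's inequality gives

$$E|T_l|\ge(ET_l^2)^{3/2}/(ET_l^4)^{1/2}\ge\sqrt{n/(12J)}.$$

Hence $\sum_l|T_l|$ has mean at least $\sqrt{nJ/12}$ and variance at most $n/4$. Since $J\to\infty$ and $n\gamma=o(\sqrt{nJ})$, Chebyshev's inequality gives $\pi_n\to0$.

In Example 3, the left sides of (B.1) and (B.2) both equal $|T|$, where $T=\sum_{l=1}^qT_l$ and $T_l$ now sums $\sigma_i$ over block $l$ of dataset 1. The $T_l$ are independent and identically distributed, and $m\to\infty$.

Fix a pooled block. Let $2D$ be the sum of its $2m$ error signs, and let $R$ be the sum of those from dataset 1. The sign $\sigma_i$ differs from $\operatorname{sgn}(\varepsilon_i)$ exactly at the $|D|$ errors of sign $\operatorname{sgn}(D)$ that are nearest to zero. If $V$ of these come from dataset 1, then

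$$T_l=R-2\operatorname{sgn}(D)V,\qquad ET_l^2\le2ER^2+2E(2D)^2=6m.$$

For fixed $x>0$, the numbers of errors in $(0,x/\sqrt m)$ from datasets 1 and 2 are $(x/2+o_p(1))\sqrt m$ and $(x/4+o_p(1))\sqrt m$, by Chebyshev's inequality. On $(-x/\sqrt m,0)$ the two rates are exchanged. By monotonicity, these estimates are uniform for bounded $x$. Since $D=O_p(\sqrt m)$, it follows that, up to $o_p(\sqrt m)$, $V$ equals $2|D|/3$ when $D>0$ and $|D|/3$ when $D<0$. Thus

$$T_l=R-D-|D|/3+o_p(\sqrt m).$$

The second moments of $T_l$, $R$ and $D$ are $O(m)$, so uniform integrability allows us to take expectations. Since $ER=ED=0$ and $E|D|\sim\sqrt{m/\pi}$, we obtain $ET_l\sim-\tfrac13\sqrt{m/\pi}$.

Therefore $|ET|$ has exact order $\sqrt{nq}$, while $\operatorname{Var}(T)\le3n$. Because $q\to\infty$, we have $T/ET\to1$ in probability. The smaller of the right sides of (B.1) and (B.2) is $o(\sqrt{nq})$, so $\pi_n\to0$. □

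**Remark 2.** Theorem 1 would fail under the printed form of C1. In Example 1 with $K=2$, let the second covariate equal $\sqrt n$ at one observation of a second block and zero elsewhere. The active Gram matrix becomes $\operatorname{diag}(1/4,1)$, so the printed C1 holds. Give that observation a continuous error density that has median zero, satisfies C2 and puts mass $1/4$ on $[1-\sqrt n,2-\sqrt n]$.

With probability $1/4$, we then have $\widetilde\beta_{12}=\widetilde\beta_{22}\in[n^{-1/2},2n^{-1/2}]$. Suppose that $\sqrt n\gamma\to\infty$ and that $n$ is large. Lowering both coefficients by a small $t>0$ raises the loss by $t/(2\sqrt n)$ and lowers the penalty by at least $\gamma t$. On this event the oracle estimator is not a local minimizer.
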